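\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}
\title{Finitely Exchangeable Networks with Low Rank Tie Probabilities: Total Variation Bounds Beyond the Birthday Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample $m$ nodes without replacement from a network on $r$ nodes whose ties are independent, with a probability matrix of rank at most $d$ and entries at most $\rho$. We prove that the sample is within $C_d\,(m/r)\min\{m,(1+m\rho)^{d/4}\}$ in total variation of an infinitely exchangeable network. When $m\rho$ exceeds a large multiple of $\log r$, this order, truncated at one, is attained by some such matrix against every infinitely exchangeable approximation. For $\rho=1$ the approximation therefore holds uniformly if and only if $m=o(r^{4/(4+\min\{d,4\})})$, so the classical range $m=o(\sqrt r)$ can be enlarged exactly when $d\le3$. We give corresponding results for H\"older latent position kernels bounded away from zero and one, and for arrays with independent binary entries whose mean has low multilinear rank. The upper bounds rest on one inequality, which extends the total variation form of Stam's finite alphabet bound from sequences to arrays.\newline

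\textbf{Keywords:} Finite exchangeability, networks, low rank, latent position models, total variation bound, sampling without replacement
\end{abstract}

\newpage
\tableofcontents

\newpage
\section{Introduction}

Latent variable models are often justified by symmetry. By de Finetti's theorem, an infinite exchangeable sequence is a mixture of independent and identically distributed (i.i.d.) sequences. By the theorem of \citet{aldous81} and \citet{hoover79}, an infinite exchangeable network is a mixture of graphon models, in which the nodes receive i.i.d.\ attributes $\xi_i$ and the ties are conditionally independent with
\[
\Pr(X_{ij}=1\mid\xi)=W(\xi_i,\xi_j).
\]
Both theorems fail for finite index sets. If we observe $m$ actors from a population of $r$, their attributes are drawn without replacement, and the resulting network need not be a mixture of graphon models. The practical question is how much of the population can be observed before this matters.

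For sequences there are two answers. With no restriction on the state space, the total variation distance to a mixture of i.i.d.\ laws is at most the birthday probability, which is $O(m^2/r)$ \citep{freedman77,df80}. On an alphabet of $K$ letters the distance is $O(m\sqrt K/r)$ \citep{stam78}; see \citet{gjk24} for a recent account. For a fixed alphabet the second bound allows any $m=o(r)$, where the first requires $m=o(\sqrt r)$.

For arrays the question was raised by \citet[Problem 15.10]{aldous85}, and bounds of the birthday type were given by \citet{matus95}, \citet{va16} and \citet{lrs19}. Our starting point is the paper of Volfovsky and Airoldi, who pass from a matrix to the rows of its singular vectors and ask when methods built on infinite exchangeability can be trusted for a finite network. Their reduction suggests that rank should play the part of alphabet size. The birthday bound does not register it, since even at rank one all $r$ rows can be different. Yet many standard models have a tie probability matrix of low rank \citep{abfx08,rctp22} or a latent space of low dimension \citep{hrh02}.

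In this article we find the order of the error for these models. Suppose that the ties are independent and that their probabilities form a matrix of rank at most $d$ with entries at most $\rho$. We show that the distance to infinite exchangeability is at most a constant, depending only on $d$, times
\begin{equation}\label{eq:rate}
\tau_d=\frac mr\,\min\bigl\{m,\,(1+m\rho)^{d/4}\bigr\}.
\end{equation}
No eigengap, incoherence or lower bound on the probabilities is assumed. If the degree scale $m\rho$ exceeds a large multiple of $\log r$, the worst case distance has order exactly $\min\{1,\tau_d\}$, and it tends to one when $\tau_d\to\infty$. For dense networks ($\rho=1$) the approximation is thus uniformly valid in precisely the following ranges.
\begin{center}
\begin{tabular}{l|cccc}
rank $d$ & $1$ & $2$ & $3$ & $\ge4$\\ \hline
sample size $m$ & $o(r^{4/5})$ & $o(r^{2/3})$ & $o(r^{4/7})$ & $o(r^{1/2})$
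\end{tabular}
\end{center}
For an $\alpha$-H\"older kernel on $[0,1]^d$ that is bounded away from zero and one, the upper bound holds with $d/\alpha$ in place of $d$. Under the same degree condition, and in the worst case over latent positions, it is sharp for every nondegenerate Lipschitz kernel and for some kernel of each H\"older exponent.

The rate has a simple explanation. The ties of a node locate it to within about $(m\rho)^{-1/2}$, so the node behaves like a letter from an alphabet of size $(m\rho)^{d/2}$. The obstacle to a proof is that every tie belongs to two nodes. Noisy versions of the finite de Finetti theorem \citep{hnw24,lh25} pass each coordinate through its own independent channel, whereas in a network the channel through which a node is seen consists of the other sampled nodes. Theorem~\ref{thm:main} overcomes this. It replaces $K$ in Stam's bound by a measure of how visible a single duplicated node is, and it applies to arrays of any order. A different result beyond the birthday range is due to \citet{lunde26}, who obtains the rate $m/r$ for a sequence of node outcomes interacting over a graphon network. There the object approximated is the outcome sequence and not the network.

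Section~\ref{sec:net} proves the general inequality and the results for networks. Section~\ref{sec:arr} treats separately exchangeable arrays of any order. The Discussion draws consequences for estimation and testing, and the Appendix contains three technical lemmas.

\section{Sharp total variation bounds for low rank networks}\label{sec:net}

Throughout, $2\le m\le r$, $0<\rho\le1$ and $[r]=\{1,\dots,r\}$. We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$. For the law $P$ of a network on $m$ nodes,
\[
\Delta(P)=\inf_{Q'}\|P-Q'\|,
\]
where $Q'$ ranges over the $m$ node marginals of all infinitely exchangeable networks. We define $\tau_s$ by \eqref{eq:rate} for every real $s>0$. The letters $c$ and $C$ denote positive constants that may change from line to line. We first recall the two bounds for sequences.

\begin{thm}[\citealp{freedman77,stam78}]\label{thm:classical}
Let $P$ and $Q$ be the laws of the colors of $m$ draws, without and with replacement, from an urn of $r$ balls in $K$ colors. Then
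\[
\|P-Q\|\le 1-\frac{r!}{(r-m)!\,r^m}\le\frac{m^2}{2r},
\qquad
\mathrm{KL}(P\,\|\,Q)\le\frac{(K-1)m(m-1)}{2(r-1)(r-m+1)}.
\]
\end{thm}

With Pinsker's inequality, the second bound gives $\|P-Q\|\le Cm\sqrt K/r$. We extend this statement to arrays in the following setting.

A \emph{population} of size $r$ assigns to each finite list $x=(x_1,\dots,x_M)$ of individuals in $[r]$, with repeats allowed, the law $\Pi_x$ of an array on $M$ nodes. The array may have any fixed order, and its entries lie in a standard Borel space. The only requirement is consistency: selecting and reordering nodes of an array with law $\Pi_x$ gives an array with law $\Pi_{x'}$, where $x'$ is the selected and reordered list.

Let $P$ be the average of $\Pi_x$ over lists of $m$ distinct individuals, and let $Q$ be the average over all of $[r]^m$. Then $P$ is exchangeable and extendible to $r$ nodes, while $Q$ is a marginal of an infinitely exchangeable law. Theorem~\ref{thm:classical}, applied to the lists, gives
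\begin{equation}\label{eq:birthday}
\|P-Q\|\le m^2/(2r).
\end{equation}
Our main example is given by a symmetric matrix $p\in[0,1]^{r\times r}$: under $\Pi_x$ the ties $X_{ij}$, $i<j$, are independent Bernoulli$(p_{x_ix_j})$ variables. Here $Q$ is the graphon model whose graphon is the step function of $p$. Deterministic arrays also define populations, and every jointly exchangeable law that is extendible to $r$ nodes is a mixture of the resulting laws $P$.

For probability measures $T\ll I$ put
\[
\Gamma(T,I)=\int\Bigl(\frac{dT}{dI}\Bigr)^2dI=1+\chi^2(T\,\|\,I).
\]
This quantity is jointly convex and multiplicative over products, and it cannot decrease when a further variable is adjoined to the observation. For a nonempty $A\subseteq[r]$ and a list $z\in[r]^{2m-2}$ define
\[
T_{A,z}=\frac1{|A|}\sum_{u\in A}\Pi_{(u,u,z)},\qquad
I_{A,z}=\frac1{|A|^2}\sum_{u,v\in A}\Pi_{(u,v,z)}.
\]
The first two nodes are copies of one individual under $T_{A,z}$ and are independent individuals under $I_{A,z}$. The \emph{effective alphabet size} of the population is
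\[
\kappa_m=\max_{A,z}\Gamma(T_{A,z},I_{A,z}).
\]
We have $1\le\kappa_m\le r$. If $\Pi_x$ depends on each individual only through one of $K$ colors, then adjoining the colors of the first two nodes shows that $\kappa_m\le K$.

\begin{thm}[Total variation bound by effective alphabet size]\label{thm:main}
For every population,
\[
\|P-Q\|\le\frac{5m\sqrt{\kappa_m}}{r}.
\]
\end{thm}

The proof doubles the sample and selects half of it by random signs. This is the ghost sample device of learning theory, in the form used by \citet{sz20}. We apply it to Fourier coefficients of order two.

\begin{proof}
We may assume $r\ge4m$. Fix an event, average its indicator over all permutations of the $m$ nodes, and subtract $1/2$. The result is a permutation invariant function $f$ with $|f|\le1/2$. As $P$ and $Q$ are exchangeable, it suffices to bound $|\E_Pf-\E_Qf|$.

For $1\le b\le m$, let $e_b$ be the expectation of $f$ when $b$ individuals are drawn without replacement and the other $m-b$ are drawn independently and uniformly from $[r]$. Thus $e_1=\E_Qf$ and $e_m=\E_Pf$. For $b<m$, let $t_b$ be the expectation when $b$ individuals are drawn without replacement, one more is a copy of one of these, and the other $m-b-1$ are independent and uniform. A uniform draw repeats one of the first $b$ with probability $b/r$, so
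\begin{equation}\label{eq:hybrid}
e_b-e_{b+1}=\frac br\,(t_b-e_{b+1}).
\end{equation}

Fix $b<m$ and consider an array on the $2m$ nodes $(i,\pm)$, $i\in[m]$. Under the \emph{reference law}, the individuals at the $2b$ nodes with $i\le b$ are drawn without replacement, and the others are independent and uniform. For $\sigma\in\{-1,+1\}^m$ let $F(\sigma)$ be the value of $f$ on the nodes $(1,\sigma_1),\dots,(m,\sigma_m)$, and put
\[
\widehat F_{ij}=2^{-m}\sum_\sigma\sigma_i\sigma_jF(\sigma).
\]
For every realization of the array, Bessel's inequality gives $\sum_{i<j}\widehat F_{ij}^2\le1/4$. Under the reference law the $b(m-b)$ coefficients with $i\le b<j$ are identically distributed. Hence $H=\widehat F_{1,b+1}$ satisfies
\begin{equation}\label{eq:bessel}
\E_{\rm ref}H^2\le\frac1{4b(m-b)}.
\end{equation}

The \emph{planted law} is obtained by replacing the individual at $(b+1,+)$ with a copy of the individual at $(1,+)$ before the array is generated. Then
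\[
\E_{\rm pl}F(\sigma)=
\begin{cases}
t_b&\text{if }\sigma_{b+1}=+1,\ \sigma_1=+1,\\
e_{b+1}&\text{if }\sigma_{b+1}=+1,\ \sigma_1=-1,\\
e_b&\text{if }\sigma_{b+1}=-1.
\end{cases}
\]
In the second case the original is not selected, so its copy acts as one more draw without replacement. The terms equal to $e_b$ cancel in $H$, which leaves
\begin{equation}\label{eq:planted}
\E_{\rm pl}H=\tfrac14(t_b-e_{b+1}).
\end{equation}

Now condition on the list $z$ of individuals at the $2m-2$ nodes other than $(1,+)$ and $(b+1,+)$. It has the same distribution under both laws. Let $A$ be the set of individuals not used at the other $2b-1$ nodes with $i\le b$, so that $|A|\ge r/2$. The conditional planted law is $T_{A,z}$. Under the conditional reference law the two remaining individuals are independent and uniform on $A$ and on $[r]$ respectively, so that law dominates $\frac12I_{A,z}$. By the Cauchy--Schwarz inequality,
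\[
\bigl(\E_{\rm pl}[H\mid z]\bigr)^2\le\kappa_m\int H^2\,dI_{A,z}\le2\kappa_m\,\E_{\rm ref}[H^2\mid z].
\]
Averaging over $z$ and using \eqref{eq:hybrid}--\eqref{eq:planted} gives
\[
|e_b-e_{b+1}|\le\frac{2\sqrt{2\kappa_m}}r\sqrt{\frac b{m-b}}.
\]
Finally, $\sum_{b<m}\sqrt{b/(m-b)}\le m\int_0^1\sqrt{t/(1-t)}\,dt=\pi m/2$, and $\sqrt2\,\pi<5$.
\end{proof}

We now state the two results for networks. We prove their upper bounds first, and then obtain both lower bounds from Proposition~\ref{prop:lower}.

\begin{thm}[Total variation of low rank networks]\label{thm:rank}
Fix $d\ge1$ and consider the populations given by symmetric matrices $p\in[0,\rho]^{r\times r}$ of rank at most $d$. There are constants $c,C$, depending only on $d$, for which the following hold.
\begin{enumerate}
\item[(a)] Every such population satisfies $\Delta(P)\le\|P-Q\|\le C\tau_d$.
\item[(b)] Whenever $m\rho\ge C\log r$, some such population satisfies $\Delta(P)\ge c\min\{1,\tau_d\}$. These populations can be chosen so that $\Delta(P)\to1$ as $\tau_d\to\infty$.
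\end{enumerate}
In particular, for $\rho=1$ and $r\to\infty$, we have $\sup_p\Delta(P)\to0$ if and only if $m=o(r^{4/(4+\min\{d,4\})})$.
\end{thm}

\begin{proof}[Proof of (a)]
Fix $A$ and $z$. Let $y\in\{0,1\}^{2m-2}$ record the ties from the second node to the nodes carrying $z$, and let $f_v(y)$ be the probability of $y$ when the second node is individual $v$. Let $e\in\{0,1\}$ be the tie between the first two nodes. Write $p^1_{uv}=p_{uv}$ and $p^0_{uv}=1-p_{uv}$. These matrices have ranks at most $d$ and $d+1$.

Adjoin to the observation the identity $u$ of the first node, which is uniform on $A$ under both laws. Given $u$, the ties not involving the second node have the same distribution under both laws and are independent of $(y,e)$. With the convention $0/0=0$, it follows that
\[
\Gamma(T_{A,z},I_{A,z})\le\sum_{y,e}\sum_{u\in A}\frac{(f_u(y)p^e_{uu})^2}{\sum_{w\in A}f_w(y)p^e_{uw}}
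\le\sum_y\max_uf_u(y)\sum_{e=0}^1\tr M^{y,e},
\]
where
\[
M^{y,e}_{uv}=\frac{p^e_{uv}f_v(y)}{\sum_{w\in A}p^e_{uw}f_w(y)},\qquad u,v\in A.
\]
The matrix $M^{y,e}$ is nonnegative with row sums at most one, so its eigenvalues lie in the unit disc and its trace is at most its rank. It is a submatrix of $p^e$ multiplied by diagonal matrices. The two traces therefore sum to at most $2d+1$.

The vectors $(p_{uz_j})_j$, $u\in[r]$, lie in $[0,\rho]^{2m-2}$ and in a subspace of dimension at most $d$. Lemma~\ref{lem:envelope} gives $\sum_y\max_uf_u(y)\le C(1+m\rho)^{d/2}$. Hence $\kappa_m\le C(1+m\rho)^{d/2}$, and (a) follows from Theorem~\ref{thm:main} and \eqref{eq:birthday}.
\end{proof}

Latent position models usually have unbounded rank. Call a symmetric kernel $W$ on $[0,1]^d$ \emph{nondegenerate} if, for some points $a_1,\dots,a_d$, the image of the map
\[
x\mapsto\bigl(W(x,a_1),\dots,W(x,a_d)\bigr)
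\]
has nonempty interior in $\R^d$. It is enough that this map be continuously differentiable near one interior point, with nonsingular Jacobian there. For example, the distance model $\operatorname{logit}W(x,y)=\theta-\|x-y\|_2$ of \citet{hrh02} is nondegenerate, as one sees by taking the $a_l$ to be the coordinate vectors.

\begin{thm}[Total variation of latent position networks]\label{thm:latent}
Let $0<\alpha\le1$ and $\gamma>0$. Let $W:[0,1]^d\times[0,1]^d\to[\gamma,1-\gamma]$ be symmetric, with
\[
|W(x,y)-W(x',y)|\le\Lambda\|x-x'\|_\infty^\alpha.
\]
Consider the populations $p_{uv}=\rho W(\xi_u,\xi_v)$ with arbitrary positions $\xi_1,\dots,\xi_r\in[0,1]^d$.
\begin{enumerate}
\item[(a)] Every such population satisfies $\Delta(P)\le\|P-Q\|\le C\tau_{d/\alpha}$, where $C$ depends only on $d,\gamma,\Lambda$.
\item[(b)] If $\alpha=1$ and $W$ is nondegenerate, then Theorem~\ref{thm:rank}(b) holds for these populations, with constants depending on $W$. For each $d$ and each $\alpha<1$ there is a kernel as above, for some $\gamma$ and $\Lambda$, for which it holds with $\tau_{d/\alpha}$ in place of $\tau_d$.
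\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Let $J=\lceil(1+m\rho)^{1/(2\alpha)}\rceil$ and partition $[0,1]^d$ into $J^d$ cubes of side $1/J$. Fix $A$ and $z$, and let $A_1,A_2,\dots$ be the nonempty classes into which the cubes divide $A$. Adjoining the classes of the first two nodes gives
\[
\Gamma(T_{A,z},I_{A,z})\le\sum_i\Gamma(T_{A_i,z},I_{A_i,z}).
\]
By joint convexity, the $i$th term is at most the maximum of $\Gamma(\Pi_{(u,u,z)},\Pi_{(v,w,z)})$ over $u,v,w\in A_i$. These two product laws differ in at most $4m$ ties. For each of these ties the two probabilities differ by at most $2\rho\Lambda J^{-\alpha}$, and the variances are at least $\rho\gamma^2$. The $\chi^2$ divergence of each tie is therefore at most $4\Lambda^2/(\gamma^2m)$. Thus
\[
\kappa_m\le J^d\exp(16\Lambda^2/\gamma^2)\le C(1+m\rho)^{d/(2\alpha)},
\]
and we again apply Theorem~\ref{thm:main} and \eqref{eq:birthday}.
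\end{proof}

A lower bound has to exclude all infinitely exchangeable laws, including those outside the model. We use a population with a few easily recognized kinds of \emph{anchors} and many kinds of \emph{probes}. The ties from probes to anchors form a sequence, to which de Finetti's theorem applies.

\begin{prop}[Lower bound]\label{prop:lower}
Let $W:\mathcal X\times\mathcal X\to[0,1]$ be symmetric and let $s>0$. Suppose that there are $a_1,\dots,a_L\in\mathcal X$ and $B\subseteq\mathcal X$ such that $\Phi(x)=(W(x,a_l))_{l\le L}$ satisfies:
\begin{enumerate}
\item[(i)] the points $\Phi(a_1),\dots,\Phi(a_L)$ are distinct and lie outside the closure of $\Phi(B)$;
\item[(ii)] for some $c_0>0$ and all small $\varepsilon$, the set $\Phi(B)$ contains at least $c_0\varepsilon^{-s}$ points at mutual $\ell_\infty$ distance at least $\varepsilon$.
\end{enumerate}
Then there are constants $c,C$, depending only on these data, with the following property. Whenever $m\rho\ge C\log r$, one can choose $\xi_1,\dots,\xi_r\in\mathcal X$ so that the population $p_{uv}=\rho W(\xi_u,\xi_v)$ satisfies $\Delta(P)\ge c\min\{1,\tau_s\}$, and so that $\Delta(P)\to1$ as $\tau_s\to\infty$.
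\end{prop}

\begin{proof}
By taking $C$ large we may assume that $m\rho$, and hence $m$ and $r$, are large.

\emph{The population.} Let $\varphi$ be in the closure of $\Phi(B)$. By (i), a generic probability vector $w\in(0,1]^L$ makes $w\cdot\varphi$ and the numbers $\delta_l=w\cdot\Phi(a_l)$ all distinct. So there are $\eta\in(0,1/2)$ and a neighborhood $O$ of $\varphi$ such that the $\delta_l$ are at distance at least $10\eta$ from each other and from $w\cdot O$. By compactness, finitely many such neighborhoods cover $\Phi(B)$. All constants below are uniform over these finitely many triples $(O,w,\eta)$.

Let $n=\lfloor c_1m\rfloor$, where $c_1$ is small compared with every $\eta$ and every $w_l$. Put $\varepsilon=(40L/(n\rho))^{1/2}$. By (ii), one of the neighborhoods contains at least $c_2(m\rho)^{s/2}$ points of $\Phi(B)$ that are $\varepsilon$-separated. Fix its $w$ and $\eta$, set
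\[
K=\bigl\lfloor\min\{c_2(m\rho)^{s/2},\,n^2,\,\eta r/2\}\bigr\rfloor,\qquad r_0=K\lfloor\eta r/K\rfloor\in[\eta r/2,\eta r],
\]
and choose $K$ positions in $B$ whose images are $K$ of these points. Place $r_0/K$ individuals, the probes, at each of these positions. Place the other $r-r_0$ individuals, the anchors, at $a_1,\dots,a_L$ in the proportions $w$, up to rounding. For an individual at $x$, the average of $W(x,\cdot)$ over the rest of the population is within $\eta+(L+1)/r\le2\eta$ of $w\cdot\Phi(x)$.

\emph{From a network to a sequence.} Fix disjoint sets $U,V,Z$ of $\lfloor m/3\rfloor$ nodes each. Declare a node outside $U$ to be an anchor of kind $l$ if its number of ties to $U$, divided by $\rho|U|$, is within $4\eta$ of $\delta_l$. If this holds for no $l$, declare it a probe. For each $l$, select the first $n$ nodes of $V$ declared to be anchors of kind $l$.

For $i\notin U\cup V$, let $Y_i\in\{0,\dots,n\}^L$ count the ties from $i$ to the selected nodes of each kind. Set $Y_i=*$ instead if $i$ is not declared a probe or if the selection was impossible. The \emph{output} is the list of the first $n$ values other than $*$ among the $Y_i$, $i\in Z$. If there are fewer than $n$ such values, the output is a list of $n$ zero vectors.

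\emph{The output under infinite exchangeability.} Extend the network to infinitely many nodes. Then $(Y_i)_{i\notin U\cup V}$ is an infinite exchangeable sequence. Given its de Finetti measure and the positions of the symbols $*$ in $Z$, the output is i.i.d. So the law of the output is a mixture of i.i.d.\ laws.

\emph{The output under $P$.} Apply the inequality of \citet{hoeffding63} for sampling without replacement to the individuals in $U$, and then Bernstein's inequality to the ties. For a given node outside $U$ with position $x$, the normalized number of ties to $U$ is within $4\eta$ of $w\cdot\Phi(x)$ except with probability $Ce^{-cm\rho}$. So all declarations are correct except with probability $Cme^{-cm\rho}$. By the choice of $c_1$, except with probability $Ce^{-cm}$, the set $V$ contains at least $n$ anchors of each kind and $Z$ contains at least $n$ probes.

Consider the output computed from the true status of each node (probe, or anchor of kind $l$) in place of the declared one. Given all the true statuses, the individuals at the probe nodes form a sample without replacement from the $r_0$ probes. When there are enough nodes of each status, this output therefore has exactly the law in Lemma~\ref{lem:urn}, with $N=n$. Since a map cannot increase total variation, $\Delta(P)$ is at least the distance in that lemma minus $Cme^{-cm\rho}$.

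Finally, $m/\sqrt r\ge\sqrt{\tau_s}$, and so
\[
n\sqrt K/r_0\ge c\min\{\tau_s,m/\sqrt r\}\ge c\min\{\tau_s,\sqrt{\tau_s}\}.
\]
If $m\rho$ is at least a sufficiently large multiple of $\log r$, the errors $Cme^{-cm\rho}$ and $e^{-n/6}$ are at most an arbitrarily small multiple of $1/r$. As $\min\{1,\tau_s\}\ge1/r$, and as $\tau_s\to\infty$ forces $r\to\infty$, both claims follow from Lemma~\ref{lem:urn}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:rank}(b) and \ref{thm:latent}(b)]
Let $W$ be any nondegenerate kernel with values in $[0,1]$, and write $\Phi_0(x)=(W(x,a_l))_{l\le d}$. The image of $\Phi_0$ has interior points, so we can choose $a_{d+1}$ such that $\Phi_0(a_{d+1})$ has distinct coordinates and differs from $\Phi_0(a_1),\dots,\Phi_0(a_d)$. Take $L=d+1$. By symmetry of $W$, the last coordinate of $\Phi$ separates $a_1,\dots,a_d$ from each other. The first $d$ coordinates separate $a_{d+1}$ from them. Let $B$ be the preimage under $\Phi_0$ of a closed ball that lies in its image and contains none of the $d+1$ points $\Phi_0(a_l)$. Proposition~\ref{prop:lower} then applies with $s=d$.

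This proves the first claim of Theorem~\ref{thm:latent}(b). The choice $W(x,y)=x\cdot y/d$ proves Theorem~\ref{thm:rank}(b). For the last assertion of Theorem~\ref{thm:rank}, let $\rho=1$, so that $\tau_d$ has order $m^{1+\min\{d,4\}/4}/r$. Along any subsequence on which $\tau_d$ is bounded away from zero we have $m\ge c\sqrt r$, so part (b) eventually applies.

For $\alpha<1$, the embedding theorem of \citet{assouad83} gives $L$ and a map $\psi:[0,1]^d\to\R^L$ with
\[
c\|x-y\|_\infty^\alpha\le\|\psi(x)-\psi(y)\|_2\le C\|x-y\|_\infty^\alpha.
\]
We may assume that the image of $\psi$ spans $\R^L$. Put $W(x,y)=\frac12+c'\psi(x)\cdot\psi(y)$, with $c'>0$ so small that $\frac14\le W\le\frac34$. Choose $a_1,\dots,a_L$ whose images form a basis. Then $\Phi$ is an invertible affine function of $\psi$. Any closed cube $B$ of positive side that omits the $a_l$ satisfies (i), and a grid of spacing $C\varepsilon^{1/\alpha}$ in $B$ gives (ii) with $s=d/\alpha$.
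\end{proof}

\section{Sharp total variation bounds for low rank arrays}\label{sec:arr}

We turn to arrays of order $k\ge2$ whose modes are permuted separately. Let $p\in[0,\rho]^{r_1\times\dots\times r_k}$. For each mode $a$, draw $m_a$ indices without replacement from $[r_a]$, where $2\le m_a\le r_a$. Then generate independent Bernoulli entries with the corresponding probabilities. Let $P$ be the law of the resulting $m_1\times\dots\times m_k$ array, and let $Q$ be its law when all draws are made with replacement. In this section $\Delta(P)$ is the distance from $P$ to the marginals of infinite separately exchangeable arrays.

We say that $p$ has \emph{multilinear rank at most $d$} if, in each mode, its slices span a space of dimension at most $d$. Equivalently, the core of its higher order singular value decomposition can be taken to have all sides at most $d$. Put
\[
N_a=\prod_{j\ne a}m_j,\qquad
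\tau^{(a)}=\frac{m_a}{r_a}\min\bigl\{m_a,(1+\rho N_a)^{d/4}\bigr\},\qquad
\tau=\sum_{a=1}^k\tau^{(a)}.
\]

\begin{thm}[Total variation of low rank arrays]\label{thm:array}
There are constants $c,C$, depending only on $d$ and $k$, for which the following hold.
\begin{enumerate}
\item[(a)] If $p$ has multilinear rank at most $d$, then $\Delta(P)\le\|P-Q\|\le C\tau$.
\item[(b)] Whenever $\min\{m_a,\rho N_a\}\ge C\log(r_1\cdots r_k)$ for every $a$, some such $p$ satisfies $\Delta(P)\ge c\min\{1,\tau\}$. These arrays can be chosen so that $\Delta(P)\to1$ as $\tau\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Change the sampling scheme one mode at a time. When changing mode $a$, condition on the lists drawn in the other modes. The slices in mode $a$ then form a population of order one, in which individual $u$ yields a vector $y\in\{0,1\}^{N_a}$ with a product law $f_u$. The mean vectors lie in a subspace of dimension at most $d$. Adjoining the identity of the first node and applying Lemma~\ref{lem:envelope}, we get
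\[
\kappa_{m_a}\le\max_A\sum_y\frac{\sum_{u\in A}f_u(y)^2}{\sum_{u\in A}f_u(y)}\le\sum_y\max_uf_u(y)\le C(1+\rho N_a)^{d/2}.
\]
By Theorem~\ref{thm:main} and \eqref{eq:birthday}, this step costs at most $C\tau^{(a)}$.

(b) Relabel the modes so that $\tau^{(1)}\ge\tau/k$. As before, all $m_a$ and $\rho N_a$ may be assumed large. Set
\[
n=\lfloor m_1/8\rfloor,\qquad N=\prod_{j\ge2}\lfloor m_j/(2d)\rfloor,\qquad
K=\bigl\lfloor\min\{c_1(\rho N)^{d/2},n^2,r_1\}\bigr\rfloor,
\]
and $r_0=K\lfloor r_1/K\rfloor\ge r_1/2$. For small $c_1$, the box $\prod_{l=1}^d[\frac l{2d},\frac l{2d}+\frac1{4d}]$ contains $K$ points at mutual $\ell_\infty$ distance at least $(40d/(N\rho))^{1/2}$. Assign each of these points, as the vector $\theta_u$, to $r_0/K$ indices $u$ of the first mode, and call these indices probes. Put $\theta_u=0$ for the other indices of that mode.

Split each of the other modes into $d$ classes that are as equal as possible. Let the entry of $p$ with first index $u$ be $\rho\theta_{u,l}$ if all its other indices have class $l$, and zero if their classes disagree. Then $p$ is a sum of $d$ arrays of rank one, so its multilinear rank is at most $d$. The averages $\bar\theta_l=r_1^{-1}\sum_u\theta_{u,l}$ differ from each other by at least $1/(8d)$.

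Take disjoint sets $U,Z$ of $\lfloor m_1/2\rfloor$ positions each in the first mode. For a position in a mode $j\ge2$, average the entries of its slice whose first position is in $U$, and multiply by $d^{k-2}/\rho$. Declare its class to be the $l$ for which $\bar\theta_l$ is nearest to the result. By the inequalities of Hoeffding and Bernstein, a given position is misclassified with probability at most $C(e^{-c\rho N_j}+\sum_ae^{-cm_a})$.

For each $l$, select in every mode $j\ge2$ the first $\lfloor m_j/(2d)\rfloor$ positions declared to have class $l$. Their product is a block of $N$ cells. For a position $i\notin U$ in the first mode, let $Y_i$ be the vector of the $d$ block sums in slice $i$. Set $Y_i=*$ instead if these sums all vanish or if the selection was impossible. Form the output from $(Y_i)_{i\in Z}$ as in Proposition~\ref{prop:lower}.

For an infinite separately exchangeable array, $(Y_i)_{i\notin U}$ is an infinite exchangeable sequence, so the output is again a mixture of i.i.d.\ sequences. Under $P$, an index that is not a probe always gives $*$. On correctly selected blocks, a probe gives $*$ with probability at most $e^{-\rho N/(2d)}$. There are enough positions of each class, and at least $n$ probes in $Z$, except with probability $C\sum_ae^{-cm_a}$. Comparing with the output computed from the true classes and the true probes, we find that the law of the output is within
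\[
C\,r_1\cdots r_k\sum_a\bigl(e^{-cm_a}+e^{-c\rho N_a}\bigr)
\]
of the law in Lemma~\ref{lem:urn}. Under the hypothesis of (b), this error and $e^{-n/6}$ are at most an arbitrarily small multiple of $1/r_1\le\min\{1,\tau^{(1)}\}$. Since $n\sqrt K/r_0\ge c\min\{\tau^{(1)},(\tau^{(1)})^{1/2}\}$, the lemma gives both claims.
\end{proof}

For dense arrays with all $m_a=m$ and all $r_a=r$, the rate $\tau$ has order $m^{1+\min\{d(k-1),4\}/4}/r$. It is of smaller order than the birthday bound exactly when $d(k-1)<4$.

\section{Discussion}

\citet{va16} conjectured that suitable estimators behave alike under finite and infinite exchangeability. For the network models studied here, our bounds give a range in which all procedures do. Any risk with loss in $[0,1]$, and in particular any coverage probability or test level, differs between $P$ and $Q$ by at most $C\tau_d$ at rank $d$. The approximating graphon also has rank at most $d$. It is thus enough that the population exceed the sample by a factor that is large compared with $(1+m\rho)^{d/4}$. When $m\rho$ is bounded, any vanishing sampling fraction suffices at every fixed rank. By convexity, the upper bounds persist when the probability matrix is itself random, with any distribution on the model.

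The same authors proposed testing infinite against finite extendibility. Theorem~\ref{thm:rank}(a) shows that if $\tau_d\to0$, no test based on one sampled network has asymptotic power above its level against an alternative of rank at most $d$. If $\tau_d\to\infty$ and $m\rho\ge C\log r$, the proof of part (b) constructs an alternative of rank at most $d$ and a test for it. The power of this test tends to one, and its level tends to zero uniformly over all infinitely exchangeable networks. The test rejects when the estimated latent positions are spread more evenly than independent sampling permits. This includes fully observed networks, $m=r$, even at rank one.

The results have three limitations. The lower bounds are worst case statements within a model, and a particular population can be much closer to infinite exchangeability. They require a degree scale of at least logarithmic order, and we have not determined the constants. Finally, the rank assumption concerns the tie probabilities, including the diagonal of $p$. If the realized ties are regarded as fixed, Theorem~\ref{thm:main} still applies, but the effective alphabet size can then be as large as $r$.

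\appendix
\section{Technical lemmas}

The sum in the first lemma is the normalizing constant of \citet{shtarkov87}. Growth of order $N^{d/2}$ is classical for regular parametric families \citep{rissanen96} and for portfolios on a simplex \citep{co96}. We need it uniformly over all affine Bernoulli families, up to the boundary of the parameter set. We use self-concordant barriers; a related volumetric method for portfolios appears in \citet{jog22}.

The following facts can be found in \citet[Section 2.5]{nn94} and \citet[Chapter 4]{nesterov04}. For each $d$ there is $\nu\ge1$ such that every convex body $\Theta\subset\R^d$ has a $\nu$-self-concordant barrier $g$. This is a $C^3$ function on the interior of $\Theta$, with positive definite Hessian, that tends to infinity at the boundary. It has these properties.
\begin{enumerate}
\item[(B1)] $\nabla g(\theta)\cdot(\zeta-\theta)\le\nu$ for all interior $\theta$ and all $\zeta\in\Theta$.
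\item[(B2)] In affine coordinates with $\nabla g(0)=0$ and $\nabla^2g(0)$ equal to the identity, $\Theta$ contains the ball of radius $1$ about $0$ and lies in the ball of radius $3\nu$.
\item[(B3)] Let $F=g-\sum_j\log\ell_j$, where the $\ell_j$ are affine and positive on the interior, and the sum may be empty. For interior $\theta$, the ellipsoid $\{\zeta:(\zeta-\theta)^t\nabla^2F(\theta)(\zeta-\theta)<1\}$ lies in the interior. On the concentric ellipsoid of half the radius,
\[
\nabla^2F(\zeta)\succeq\tfrac14\nabla^2F(\theta),\qquad F(\zeta)\le F(\theta)+\nabla F(\theta)\cdot(\zeta-\theta)+1.
\]
\end{enumerate}

\begin{lem}[Sum of maximized likelihoods]\label{lem:envelope}
Let $\Theta\subseteq[0,\rho]^N$ be a nonempty compact convex set of affine dimension at most $d$. Then
\[
\sum_{y\in\{0,1\}^N}\max_{p\in\Theta}\prod_{j=1}^Np_j^{y_j}(1-p_j)^{1-y_j}\le C_d(1+N\rho)^{d/2}.
\]
\end{lem}

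\begin{proof}
All constants depend only on $d$. Coordinates that are constant on $\Theta$ can be summed out, so we may assume that there are none and that the dimension is exactly $d\ge1$. Put $D=1+N\rho$ and $|y|=\sum_jy_j$. Identify $\Theta$ with a convex body in $\R^d$, in the coordinates of (B2), and write $p_j(\theta)=p_j(0)+v_j\cdot\theta$. Then $0<p_j<1$ on the interior, and $\|v_j\|_2\le p_j(0)\le\rho$.

For interior $\theta$, let $h(\theta)=1-\min\{t\ge0:\theta\in t\Theta\}$. This is a concave function with values in $(0,1]$, and the ball of radius $h=h(\theta)$ about $\theta$ lies in $\Theta$. We claim that
\begin{equation}\label{eq:barrier}
\|\nabla g(\theta)\|_2\le\nu/h,\qquad\nabla g(\theta)\cdot\theta\ge1/h-2.
\end{equation}
The first inequality follows from (B1). For the second, write $\theta=(1-h)\theta^*$ with $\theta^*$ on the boundary, and let $\phi(t)=g(t\theta^*)$. By (B3), $\phi''(t)\ge(1-t)^{-2}$. As $\phi'(0)=0$, this gives $\phi'(t)\ge t/(1-t)$. Hence $\nabla g(\theta)\cdot\theta\ge(1-h)^2/h\ge1/h-2$.

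\emph{Bounding a maximum by an integral.} Fix $y$. Let $\ell_j=p_j$ if $y_j=1$ and $\ell_j=1-p_j$ otherwise. Put $f_y=\prod_j\ell_j$ and $F_y=g-\log f_y$. Let $\theta_y$ minimize $F_y$, and let $E_y$ be the ellipsoid of half radius about $\theta_y$ from (B3).

At $\theta_y$ we have $\nabla\log f_y=\nabla g$. Concavity and (B1) give $\max_\Theta\log f_y\le\log f_y(\theta_y)+\nu$. For $\zeta\in E_y$ we have $F_y(\zeta)\le F_y(\theta_y)+1$. Also $g(\zeta)\ge g(\theta_y)-\nu$, by convexity and (B1) applied to the point $2\theta_y-\zeta$. Hence $f_y(\zeta)\ge e^{-2\nu-1}\max_\Theta f_y$. The volume of $E_y$ is a constant times $(\det\nabla^2F_y(\theta_y))^{-1/2}$, so (B3) yields
\begin{equation}\label{eq:maxint}
\max_\Theta f_y\le C\int_{E_y}f_y(\theta)\sqrt{\det\nabla^2F_y(\theta)}\,d\theta.
\end{equation}
Moreover,
\[
\nabla\log f_y(\theta)\cdot\theta=\sum_j\Bigl(1-\frac{\ell_j(0)}{\ell_j(\theta)}\Bigr)\le|y|+N\rho.
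\]
With \eqref{eq:barrier} this gives $1/h(\theta_y)\le|y|+2D$. Each point of $E_y$ is the midpoint of $\theta_y$ and a point of $\Theta$, so
\begin{equation}\label{eq:depth}
1/h\le2(|y|+2D)\quad\text{on }E_y.
\end{equation}

\emph{Summing over $y$.} Let $\E_\theta$ and $\Pr_\theta$ refer to the law $y\mapsto f_y(\theta)$. We have $\nabla^2F_y=\nabla^2g+\sum_j\ell_j^{-2}v_jv_j^t$. Its determinant is affine in each coefficient $\ell_j^{-2}$, and these coefficients are independent with means $1/p_j+1/(1-p_j)$. Therefore $\E_\theta\det\nabla^2F_y(\theta)=\det\nabla^2\Psi(\theta)$, where
\[
\Psi=g+\sum_j\Bigl\{p_j\log\frac{p_j}{p_j(0)}+(1-p_j)\log\frac{1-p_j}{1-p_j(0)}\Bigr\}.
\]
For $i\ge1$ let $\Theta_i=\{2^{-i}<h\le2^{1-i}\}$, a set of volume at most $C2^{-i}$. By \eqref{eq:maxint}, \eqref{eq:depth} and two applications of the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:shells}
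\sum_y\max_\Theta f_y\le C\sum_{i\ge1}\Bigl(2^{-i}\pi_i\int_{\Theta_i}\det\nabla^2\Psi\Bigr)^{1/2},
\end{equation}
where $\pi_i=\sup_\theta\Pr_\theta\{4(|y|+2D)\ge2^i\}$. The variable $|y|$ is a sum of independent Bernoulli variables, and its mean is at most $D$. So $\E_\theta(|y|+2D)^d\le CD^d$, and $\pi_i\le C\min\{1,D2^{-i}\}^d$.

A nonnegative affine function $\ell$ on $\Theta$ satisfies $h(\theta)\ell(0)\le\ell(\theta)\le(1+3\nu)\ell(0)$. Applying this to $p_j$ and $1-p_j$, and using \eqref{eq:barrier} and $\|v_j\|_2\le\rho$, we get $\|\nabla\Psi\|_2\le C(2^i+iD)$ on $\Theta_i$. As $\Psi$ is strictly convex, $\nabla\Psi$ is injective, and so
\[
\int_{\Theta_i}\det\nabla^2\Psi=\operatorname{vol}\bigl(\nabla\Psi(\Theta_i)\bigr)\le C(2^i+iD)^d.
\]
The product of this bound and $\pi_i$ is at most $C(iD)^d$. The right side of \eqref{eq:shells} is therefore at most $CD^{d/2}\sum_i2^{-i/2}i^{d/2}\le CD^{d/2}$.
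\end{proof}

The next estimate is known up to the constant. We include a proof by the Charlier--Parseval method of \citet{zh10}.

\begin{lem}[Binomial and Poisson laws]\label{lem:poisson}
For $n\ge1$ and $0<q\le1/2$,
\[
\chi^2\bigl(\Bin(n,q)\,\|\,\Poi(nq)\bigr)\le4q^2.
\]
In particular $\|\Bin(n,q)-\Poi(nq)\|\le q$.
\end{lem}

\begin{proof}
Let $\lambda=nq$. The Charlier polynomials, defined by $\sum_jc_j(x)z^j/j!=(1+z)^xe^{-\lambda z}$, form an orthogonal basis of $L^2(\Poi(\lambda))$ with squared norms $j!\lambda^j$. Parseval's identity gives $1+\chi^2=\sum_ja_j^2j!/\lambda^j$, where
\[
\sum_ja_jz^j=\phi(z)=\{(1+qz)e^{-qz}\}^n.
\]
Here $a_0=1$ and $a_1=0$. Since $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$, we have $|\phi(z)|^2\le\exp(nq^2|z|^2)$. Let $\zeta$ be standard complex normal and let $t=1/(2q)\ge1$. Then
\[
1+t^2\chi^2\le\sum_ja_j^2j!(t/\lambda)^j=\E\bigl|\phi(\zeta\sqrt{t/\lambda})\bigr|^2\le\E e^{|\zeta|^2/2}=2.
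\]
The last claim follows because total variation is at most $\frac12\sqrt{\chi^2}$.
\end{proof}

The final lemma uses the unbiasedness of the chi-square test with equal cells \citep{rinott73,cs75}. In the form we need, it says that for a multinomial vector $(N_1,\dots,N_K)$ with a fixed number of trials, and for any $t$, the probability that $\sum_lN_l^2\le t$ is largest when the cell probabilities are equal.

\begin{lem}[Noisy sampling without replacement]\label{lem:urn}
There are absolute constants $c,K_0>0$ for which the following holds. Let $\theta_1,\dots,\theta_K\in[0,1]^L$ be at mutual $\ell_\infty$ distance at least $(40L/(N\rho))^{1/2}$. An urn contains $r_0/K$ balls of each type $j\in[K]$. Draw $n\le r_0$ balls without replacement, where $K_0\le K\le n^2$. For each ball drawn, of type $j$ say, observe independent counts $\Bin(N,\rho\theta_{j,l})$, $l\le L$. Then the distance from the law of the $n$ observations to the mixtures of i.i.d.\ laws is at least
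\[
c\min\{1,n\sqrt K/r_0\}-e^{-n/6}.
\]
The distance tends to one, uniformly in the other parameters, as $n\sqrt K/r_0\to\infty$.
\end{lem}

\begin{proof}
\emph{Uniform labels.} Divide each observation by $N\rho$ and decode it to a nearest $\theta_j$ in $\ell_\infty$. By Chebyshev's inequality, each type is decoded correctly with probability at least $0.9$. Let $g_j/K$ be the probability that a ball of uniformly random type is decoded as $j$. Then $g_j\ge0.9$ and $\sum_jg_j=K$. Keep a decoded label $j$ with probability $0.9/g_j$, and otherwise replace it by a uniform label.

Let $H(l\mid j)$ be the probability that type $j$ receives the final label $l$. A uniform type receives an exactly uniform label, so $H$ is doubly stochastic. Also $H(j\mid j)\ge0.81/g_j$, and Jensen's inequality gives
\begin{equation}\label{eq:diag}
\frac1K\sum_{j,l}H(l\mid j)^2\ge0.81^2>\frac12.
\end{equation}

\emph{The test.} Let $0<q\le n/(2r_0)$, and draw $M\sim\Bin(r_0,q)$ independently. By the Chernoff bound, $\Pr(M>n)\le e^{-n/6}$. Let $N_l$ count the label $l$ among the first $M$ observations, and put
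\[
\lambda=qr_0/K,\qquad S=\sum_{l=1}^K\{(N_l-\lambda)^2-N_l\},\qquad\sigma^2=2K\lambda^2.
\]
Consider the event $\{M\le n,\ S\le t\}$. Let $P_*$ be the law of the label counts when each ball in the urn is included independently with probability $q$. Under the urn law the event has probability at least $P_*(S\le t)-e^{-n/6}$.

Let $Q_*=\Poi(\lambda)^{\otimes K}$. Given $M$, the statistic $S$ is $\sum_lN_l^2$ plus a constant. Under a mixture of i.i.d.\ laws the labels are also a mixture of i.i.d.\ sequences. By unbiasedness, the event is then at most as likely as it is for independent uniform labels. Replacing $M$ by a Poisson variable and using Lemma~\ref{lem:poisson} bounds its probability by $Q_*(S\le t)+q$. The distance in the lemma is therefore at least
\begin{equation}\label{eq:gap}
G-q-e^{-n/6},\qquad\text{where }G=\sup_t\{P_*(S\le t)-Q_*(S\le t)\}.
\end{equation}

\emph{Moments.} Under $Q_*$ the summands of $S$ are independent, with mean zero, variance $2\lambda^2$ and fourth moment at most $C(\lambda^2+\lambda^4)$. Hence
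\begin{equation}\label{eq:nullmom}
\E_{Q_*}S=0,\qquad\E_{Q_*}S^2=\sigma^2,\qquad\E_{Q_*}S^4\le C(\sigma^2+\sigma^4).
\end{equation}
Under $P_*$ the vector of counts is $\sum_uX_u$. Here the $X_u$, one for each ball, are independent, and each is zero or a coordinate vector. The mean of $X_u$ is $\mu_u=qH(\cdot\mid j)$, where $j$ is the type of $u$, and $\sum_u\mu_u=(\lambda,\dots,\lambda)$. Thus
\[
S=\sum_{u\ne v}(X_u-\mu_u)\cdot(X_v-\mu_v)+\sum_u\bigl(\|\mu_u\|_2^2-2X_u\cdot\mu_u\bigr).
\]
The two sums are uncorrelated. The matrix $\Sigma=\sum_u\operatorname{Cov}(X_u)$ has eigenvalues in $[0,\lambda]$, so the first sum has variance at most $2\tr\Sigma^2\le\sigma^2$. The second has variance at most $4q^3r_0$. With \eqref{eq:diag},
\begin{equation}\label{eq:altmom}
\E_{P_*}S=-\sum_u\|\mu_u\|_2^2\le-\frac{q^2r_0}2=-\frac{q\sqrt K\,\sigma}{2\sqrt2},\qquad
\Var_{P_*}S\le\sigma^2+4q^3r_0.
\end{equation}

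\emph{The first claim.} Take $q=\frac12\min\{n/r_0,K^{-1/2}\}$. Since $K\le n^2$ and $K\le r_0$, we have $\sigma^2\ge1/2$, and so $\E_{Q_*}S^4\le C\sigma^4$. The laws $P_*$ and $Q_*$ arise by applying $H$ to independent type counts with laws $\Bin(r_0/K,q)$ and $\Poi(\lambda)$ respectively. By Lemma~\ref{lem:poisson},
\[
\chi^2(P_*\,\|\,Q_*)\le(1+4q^2)^K-1\le8q^2K.
\]
Let $\bar S$ be $S$ truncated to the interval $[-\omega\sigma,\omega\sigma]$. Then $|S-\bar S|\le S^2/(\omega\sigma)$, and the Cauchy--Schwarz inequality gives
\[
\bigl|\E_{P_*}(S-\bar S)-\E_{Q_*}(S-\bar S)\bigr|\le Cq\sqrt K\,\sigma/\omega.
\]
For a large absolute constant $\omega$, it follows from \eqref{eq:nullmom} and \eqref{eq:altmom} that
\[
\frac{q\sqrt K\,\sigma}4\le\E_{Q_*}\bar S-\E_{P_*}\bar S
=\int_{-\omega\sigma}^{\omega\sigma}\{P_*(S\le t)-Q_*(S\le t)\}\,dt\le2\omega\sigma G.
\]
With $K_0=(16\omega)^2$ we get $G-q\ge q\sqrt K/(16\omega)$, and \eqref{eq:gap} proves the claim.

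\emph{The second claim.} If $n\sqrt K/r_0\to\infty$, then $K\to\infty$ and $n\to\infty$. Take $q=\min\{n/(2r_0),K^{-1/4}\}$. Then $q\to0$, $q^2K\to\infty$ and $qr_0\ge qK\to\infty$. Chebyshev's inequality at $t=-q^2r_0/4$, with \eqref{eq:nullmom} and \eqref{eq:altmom}, gives
\[
G\ge1-\frac{64}{q^2K}-\frac{64}{qr_0}\longrightarrow1.
\]
The claim now follows from \eqref{eq:gap}.
\end{proof}

\end{document}
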